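# Optimal Online Packing with Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the memory needed for optimal online packing in random order. This problem extends $k$-secretary to $d$ resources of capacity $B$. Each request offers several options, and an option takes at most one unit from each of at most $\Delta$ resources. Kesselheim, Radke, Tönnis and Vöcking (STOC 2014) attain the optimal competitive ratio $1-O(\sqrt{\log(2\Delta)/B})$ by storing every request. We attain the same ratio with $O(d\log^3(2d))$ words. The algorithm knows $d$, $B$, $\Delta$ and the number of requests, and the values are arbitrary non-negative numbers that fit in a word. If $B\ge\ln^3d$ or $\Delta=d^{\Omega(1)}$, then $O(d)$ words suffice and the algorithm only posts prices. Conversely, for $d\ge2$ and sufficiently small $\varepsilon\ge1/B$, a $(1-\varepsilon)$-competitive algorithm that never exceeds a capacity needs $\Omega(d\log(1/\varepsilon))$ bits.

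## 1 Introduction

In the $k$-secretary problem, a player sees $n$ numbers in random order and irrevocably accepts up to $k$ of them. Kleinberg [Kle05] showed that the best competitive ratio is $1-\Theta(1/\sqrt k)$. Qiao and Zhang [QZ25] recently showed that $O(\log k)$ words of memory are enough for this ratio. Their motivating example is a router that must forward valuable packets while remembering very few of them.

Most allocation problems have more than one budget. A packet occupies several links and may have several routes, and an advertising server assigns impressions to many advertisers. The standard model for these problems is *online packing*, with $d$ resources of capacity $B$. If each way of serving a request touches at most $\Delta$ resources, the optimal competitive ratio is

$$1-\Theta\left(\sqrt{\log(2\Delta)/B}\right).$$

The algorithm is due to Kesselheim, Radke, Tönnis and Vöcking [KRTV14], and the matching hardness results are in [Kle05, AWY14]. The ratio does not depend on $d$.

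The algorithm of [KRTV14] stores all past requests and solves a linear program at every step. It is not clear how to compress this. With one budget, it suffices to learn a threshold, which [QZ25] do by quantile estimation. With many budgets, the requests that reach one resource depend on the state of the others, so an individual resource no longer sees a random-order stream. Primal-dual algorithms [GM16, AD15] keep only $d$ prices. However, they set the scale of these prices by solving a linear program on a stored sample, and their loss depends on $\log d$ in place of $\log\Delta$.

This leads to the following question:

> *Is the small memory of $k$-secretary a special feature of having one budget? Or can every online packing problem be solved at the optimal competitive ratio with a few words per resource?*

### 1.1 Problem Setup

**Notations.** We write $x^+=\max\{x,0\}$, $\|\cdot\|$ for the $\ell_1$ norm, and $\lambda=1+\ln\Delta$. All hidden constants are universal.

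**Online packing.** An *option* is a pair $(v,a)$, where $v\ge0$ is its value and $a\in[0,1]^d$ has at most $\Delta$ non-zero entries. A *request* is a finite set of options that contains the null option $(0,0)$. The *load* of resource $i$ is the sum of $a_i$ over the chosen options.

**Problem 1 (Online packing).** The algorithm is given $n$, $d$, $\Delta$ and $B\ge1$. An unknown collection of $n$ requests arrives in uniformly random order. On each arrival, the algorithm irrevocably chooses one option of the request. It maximizes the total value, and must keep every load at most $B$ on every input and for every outcome of its coins.

Unequal capacities reduce to this form by rescaling each resource. For a set $S$ of requests, $\mathsf{OPT}(S,\beta)$ denotes the optimum of the fractional relaxation with capacity $\beta$, in which each request receives a convex combination of its options. We write $\mathsf{OPT}$ for this quantity on the whole input with capacity $B$.

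**Definition 1 (Competitive ratio).** An algorithm is $\alpha$-competitive if its expected value is at least $\alpha\cdot\mathsf{OPT}$ on every instance.

A *best response* to prices $p\in\mathbb R^d_{\ge0}$ is an option that maximizes the *utility* $v-p\cdot a$. Ties are broken by a fixed rule that prefers the null option. A *pricing algorithm* decides before each arrival either to turn the request away or to post prices, and in the latter case it chooses the best response.

**Warm start.** Our algorithms solve an auxiliary problem in which they receive training data and a very rough price scale. For a request $j$ and $z\ge0$, let $u_j(z)=\max_{(v,a)\in j}(v-z\|a\|)$.

**Problem 2 (Warm-start packing).** The algorithm is given $d$, $\Delta$, an integer $m$, a capacity $b\in[1,m]$ and a number $Z\ge0$. A set $J$ of $3m$ requests arrives in random order, forming blocks $J_1,J_2,J_3$ of length $m$. Only $J_3$ may be served, and all loads must always be at most $b$. The benchmark is $W=\mathsf{OPT}(J,3b)/3$.

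**Definition 2 (Loss).** The scale $Z$ is *valid* if

$$\sum_{j\in J}\min\{1,u_j(Z)/Z\}\le\sqrt b,$$

where for $Z=0$ the summand is the indicator of $u_j(0)>0$. A warm-start algorithm has *loss* $\ell(b)$ if its expected value is at least $(1-\ell(b))W-O(Z/b)$ whenever $Z$ is valid.

**Memory model.** Input numbers are in fixed-point notation. A word holds one input number and has at least $\log_2(ndB)$ bits. We measure the size of the state carried from one arrival to the next. The algorithm can inspect the current request, but it cannot read back earlier requests or decisions.

### 1.2 Our Results

Our main theorem attains the optimal ratio with a number of words that depends on neither $n$ nor $B$.

**Theorem 1.** *There is an online packing algorithm with competitive ratio $1-O(\sqrt{\log(2\Delta)/B})$ that uses $O(d\log^3(2d))$ words.*

For example, in edge-weighted bipartite matching with $d$ offline vertices of capacity $B$, we have $\Delta=1$. Theorem 1 gives the ratio $1-O(1/\sqrt B)$, although the matching may have $dB$ edges and be far too large to store.

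**Reduction to warm start.** The first step shows that the training data and the scale cost only constant factors.

**Proposition 1.** *Suppose that $\ell(b)\ge\sqrt{\lambda/b}$ and that $b^{3/4}\ell(b)$ is non-decreasing. If a warm-start algorithm has loss $\ell(b)$ and uses at most $M$ words for all $b\le B$, then there is a $(1-O(\ell(B)))$-competitive online packing algorithm that uses $5M+O(1)$ words. The reduction preserves pricing algorithms.*

**Two packing algorithms.** We give two warm-start algorithms. The first yields constant memory per resource.

**Theorem 2.** *There is a pricing algorithm for online packing that uses $O(d)$ words and has competitive ratio*

$$1-O\left(\sqrt{\frac{\log(2\Delta)}B}+\left(\frac{\log d}B\right)^{3/4}\right).$$

This ratio is optimal when $B\ge\ln^3d$, and also when $\Delta=d^{\Omega(1)}$. For $d=1$, it gives optimal $k$-secretary with $O(1)$ words. Unlike the algorithm of [QZ25], ours does arithmetic on the values and is not comparison-based.

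The second algorithm has no dependence on $d$ in its ratio, and its memory is small when $B$ is small.

**Theorem 3.** *There is an online packing algorithm with competitive ratio $1-O(\sqrt{\log(2\Delta)/B})$ that uses $O(d(B+\sqrt B\log d))$ words.*

Theorem 1 follows by using Theorem 2 when $B\ge\ln^3d$ and Theorem 3 otherwise. We do not know whether $O(d)$ words suffice in the whole second range. All three ratios are non-trivial only when $B$ exceeds a constant multiple of $\log(2\Delta)$.

**A memory lower bound.** The linear dependence on $d$ cannot be avoided.

**Theorem 4.** *There is a constant $\varepsilon_0>0$ such that the following holds for all integers $d\ge2$ and $B$, and all $\varepsilon\in[1/B,\varepsilon_0]$. Every $(1-\varepsilon)$-competitive algorithm for Problem 1 with $n=dB$ uses $\Omega(d\log(1/\varepsilon))$ bits, even if $\Delta=1$ and all input numbers are $0$ or $1$.*

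For $\Delta=1$ and large $B$, the optimal ratio therefore requires $\Omega(d\log B)$ bits. This matches Theorem 2 up to a constant factor when words have $O(\log B)$ bits, as they may on these instances if $d\le\operatorname{poly}(B)$.

### 1.3 Related Work

**Packing in random order.** Early algorithms learn dual prices by solving linear programs on samples [DH09, AWY14, MR14]. Devanur, Jain, Sivan and Wilkens [DJSW19] used exponential weights for i.i.d. arrivals. The closest predecessors of our results are [KRTV14] and the primal-dual algorithms of Gupta and Molinaro [GM16] and Agrawal and Devanur [AD15]; see also [ESF14].

These primal-dual algorithms are $(1-\varepsilon)$-competitive for $B=\Omega(\varepsilon^{-2}\log d)$ when individual values are small relative to $\mathsf{OPT}$. For requests with one non-null option, [GM16] remove the assumption on values at capacity $\Omega(\varepsilon^{-2}\log(d/\varepsilon))$. The truthful mechanism in [KRTV14] also loses $\log d$ in place of $\log\Delta$. On the other hand, the main algorithm of [KRTV14] does not need to know $\Delta$, and it also has guarantees for $B$ below $\log\Delta$.

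**First-order and sample-based allocation.** Dual gradient methods use $O(d)$ numbers and give additive regret bounds under boundedness or distributional assumptions [LSY20, BLM23, Lyu26]. Such bounds do not give a competitive ratio for arbitrary values. Allocation from samples is studied in [GSW25], by exponential pricing, and in [FSW26], through random-order algorithms.

**Techniques.** Lemma 1 is the sampling lemma of [KRTV14]. The geometric phases in Proposition 1 come from [Kle05], and limiting their overlap to save memory follows [QZ25]. Treating a few very valuable requests separately appears in [GM16]. The price update in Section 5 is a time-discounted form of the online primal-dual updates in [BN09, FKM+09]. Replaying it is an online-to-batch conversion [CCG04], and the analysis uses the pairing argument from single-sample prophet inequalities [AKW14, RWW20].

## 2 Proof Overview

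We describe the two warm-start algorithms. Let $\varepsilon=\sqrt{\lambda/b}$ be the target loss, and let $L=\ln(db)$.

### 2.1 Why One Exponential Price Is Not Enough

The standard approach prices resource $i$ proportionally to $e^{\eta y_i}$, where $y_i$ is the amount by which its load is ahead of a uniform schedule. The value of an option is its utility plus its payment. Weak duality bounds the utilities from below by the benchmark minus the cost of the resources, and the payments recover all but an $O(\eta)$ fraction of that cost.

To handle sampling without replacement, we apply duality at every step to the requests *that have not yet arrived*. Lemma 1 controls their optimum, and no union bound over resources is needed.

The difficulty is that the correct price of a resource is known only within a factor $\operatorname{poly}(db)$. Climbing through this range takes an excess load of order $L/\eta$. The resulting loss is of order $\eta+L/(\eta b)$, which is at best $\delta=\sqrt{L/b}$.

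### 2.2 Large Capacities via Two Prices

We run the standard algorithm on $J_1$ and record the value $w_i$ that it earns per unit of capacity on each resource $i$. On $J_3$, we charge the sum of two prices. A *slow* price has rate $\varepsilon$ and starts at $w_i/\Delta$. A *fast* price has rate $\sqrt\delta$ and is negligible until the slow price exceeds $4w_i$.

The fast price enforces the capacity, but it appears to cause a loss of $\sqrt\delta$. However, the training run shows that there is a $(1-O(\delta))$-optimal solution that uses at most half of each resource $i$ on options worth more than $w_i$ per unit. This solution is much less affected by high prices. Mixing an $O(\sqrt\delta)$ fraction of it into the benchmark cancels the loss of the fast price and costs only $O(\delta^{3/2})$.

### 2.3 Small Capacities via Replay

When $b$ is small, there may be no room to search for prices. Cheap requests can fill a resource while its price rises, and more valuable requests may be directed to it only later.

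We first design a price update whose allocation would be nearly optimal if options could be discarded afterwards. We run it on $J_1$ and store its rounded price history. We then replay this history on $J_2$ and on $J_3$, each time in a fresh random order.

After the replay, every resource again sees a random-order stream of proposed options, so a threshold can do the discarding in advance. The block $J_2$ supplies one threshold per resource, and these thresholds are applied to $J_3$.

## 3 Tools for Warm-Start Packing

Throughout Sections 3–5, we use

$$\rho=\frac bm,\qquad \varepsilon=\sqrt{\frac\lambda b},\qquad N=db,\qquad L=\ln N,\qquad f=\frac Z{N^2},\qquad P=N^3Z.$$

We may assume that $\varepsilon$ is below any fixed constant, since otherwise serving nobody has loss $O(\varepsilon)$. In particular, $b$ is large, $\varepsilon b\ge1$, and $1/(\varepsilon b)\le\varepsilon$. Note also that $bdf\le Z/b$.

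If $Z=0$, we post zero prices on $J_3$ until some load exceeds $b-1$. If this scale is valid, at most $\sqrt b$ requests choose a non-null option. Every request of $J_3$ then gets its most valuable option, and the expected value is at least $W$. From now on, $Z>0$, so $P/f=e^{5L}$. The analyses assume that $Z$ is valid.

The first lemma is essentially [KRTV14, Lemma 1]. Appendix A gives a short proof.

**Lemma 1.** *Let $S$ be a uniformly random subset of fixed size of a set $I$ of requests, and let $\sigma=|S|/|I|>0$. For every $\beta>0$,*

$$\mathbb E[\mathsf{OPT}(S,\sigma\beta)]\ge\sigma\left(1-3\sqrt{\lambda/(\sigma\beta)}\right)\mathsf{OPT}(I,\beta).$$

Fix one of the three blocks. Let $R_t$ be the set of requests in its positions $t,\dots,m$, and put

$$\omega_t=\frac{\mathsf{OPT}(R_t,\rho|R_t|)}{|R_t|},\qquad e_t=3\sqrt{\frac{\lambda}{\rho(m-t+1)}}.$$

Lemma 1, applied to $J$, gives

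$$\mathbb E[\omega_t]\ge(1-e_t)\frac Wm,\qquad\text{and we have}\qquad\sum_{t=1}^me_t\le6\varepsilon m.\tag{1}$$

Let $\mathbb E_t$ denote expectation conditioned on $R_t$ and on the sequence of all earlier requests.

**Lemma 2 (Utilities).** *Let $\alpha\in[0,1]$ and $p\ge0$ be determined by the earlier requests. Let $U_t$ be the maximum of $\alpha v-p\cdot a$ over the options of the $t$-th request. For every $\kappa\in[0,1]$,*

$$\mathbb E_t[U_t]\ge\kappa(\alpha\omega_t-\rho\|p\|).$$

*Proof.* The $t$-th request is uniform in $R_t$. Compare its best option with the convex combination that it receives in an optimal solution for $\mathsf{OPT}(R_t,\rho|R_t|)$. Averaging over $R_t$ proves the case $\kappa=1$. The general case follows because $U_t\ge0$. ∎

**Lemma 3 (Payments).** *Let $\eta\in(0,1/2]$ and $r\in[0,1]$. Suppose that $a_t\in[0,1]$ and $p_t,h_t\ge0$ satisfy $p_{t+1}\le p_te^{\eta(a_t-r)}+\eta h_t$. Then*

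$$\sum_{t=1}^m(p_ta_t+h_t)\ge(1-2\eta)r\sum_{t=1}^mp_t+\frac{p_{m+1}}{2\eta}-\frac{p_1}\eta.$$

*Proof.* We have $e^{\eta(a-r)}\le1+\eta(a-r)+\eta^2(a+r)$ and $(1-\eta)/(1+\eta)\ge1-2\eta$. Hence

$$\frac{p_{t+1}-p_t}{\eta(1+\eta)}\le p_ta_t+h_t-(1-2\eta)rp_t.$$

Sum over $t$. ∎

Call $j\in J$ an *outlier* if $u_j(Z)>Z$. By validity, there are at most $\sqrt b$ outliers, and $u_j(Z)$ sums to at most $Z\sqrt b$ over the other requests.

**Lemma 4 (Loads).** *Let $0\le H\le N^2$. Consider a sequential allocation to a block in which the chosen option satisfies $v\ge Pa_i$ for every resource $i$ whose current load is at least $H$. Then all loads stay at most $H+\sqrt b+2$, and the non-outliers receive total value at most $P$.*

*Proof.* Consider a prefix after which all loads are at most $H+\sqrt b+3$. Every option of request $j$ has $v\le u_j(Z)+Z\|a\|$. So the non-outliers in the prefix receive value at most

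$$Z\sqrt b+Zd(H+\sqrt b+3)\le2dN^2Z\le P.$$

A load is at most $H+1$ when it first reaches $H$. After that, outliers add at most $\sqrt b$, and non-outliers add at most $\sum v/P\le1$. Thus all loads after the prefix are in fact at most $H+\sqrt b+2$. One more step adds at most $1$, so the lemma follows by induction. ∎

The last lemma, also proved in Appendix A, compares a run with its copy on fresh requests. Its error is proportional to the expected load, which will let us sum it over many lightly loaded resources.

**Lemma 5 (Comparison).** *Let $A_t,A'_t\in[0,1]$, for $t=1,\dots,m$, be adapted to a filtration and have equal conditional means given the past. Let $X=\sum_tA_t$ and $X'=\sum_tA'_t$. For $\eta\in(0,1/5]$ and $K>0$,*

$$\mathbb E\left[(X'-(1+5\eta)X-K)^+\right]\le\frac{5\eta\,\mathbb E[X]}{e^{\eta K}-1}.$$

## 4 Packing with Constant Memory per Resource

In this section, we prove the following.

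**Proposition 2.** *There is a warm-start pricing algorithm that uses $O(d)$ words and has loss $O(\varepsilon+(L/b)^{3/4})$.*

### 4.1 The Algorithm

Set

$$\delta=\sqrt{L/b},\qquad\eta=\sqrt\delta,\qquad b'=b-2\varepsilon b-5\delta^{3/2}b-\sqrt b-3,\qquad\rho'=b'/m.$$

We have $\varepsilon\le\delta$. As before, we may assume that $\delta$ is below any fixed constant.

**Algorithm 1.**

1. **Train on $J_1$.** Simulate best responses to the prices $f\exp(\delta(X_i-\rho(t-1)))$, where $X_i$ is the simulated load before step $t$. Let $V_i$ be the total value of the chosen options with $a_i>0$.
2. **Set the scales.** Let $w_i$ be the smallest number in $\{f,2f,4f,\dots\}$ that is at least $\min\{4V_i/b,P\}$. Skip $J_2$.
3. **Serve $J_3$.** At step $t$, let $y_i$ be the actual load of resource $i$ minus $\rho'(t-1)$. Post $p_i=s_i+g_i$, where
$$s_i=\frac{w_i}\Delta e^{\varepsilon y_i},\qquad g_i=fe^{\eta(y_i-2\varepsilon b)}.$$
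Stop serving if some load exceeds $b-1$.

The stopping rule guarantees feasibility for every $Z$. The state consists of the parameters, a clock, $O(d)$ sums of input numbers, and the exponents of the $w_i$. It takes $O(d)$ words.

### 4.2 The Analysis

Call an option *dense at $i$* if $v>w_ia_i$. Let $\mathsf{OPT}^w(S,\beta)$ be the fractional optimum under the following additional constraints: for each $i$, the options dense at $i$ put load at most $\beta/2$ on $i$. For the block $J_3$, let $\omega^w_t=\mathsf{OPT}^w(R_t,\rho|R_t|)/|R_t|$.

**Lemma 6.** *We always have $\|w\|\le df+24\Delta W/b$. Moreover,*

$$\sum_{t=1}^m\mathbb E[\omega_t^w]\ge(1-O(\delta))W-Z/b.$$

*Proof.* **The training run.** A training price is at least $P$ whenever the load is at least $b+5L/\delta=(1+5\delta)b$. By Lemma 4, all training loads are at most $(1+7\delta)b\le2b$. The total training value $V$ is therefore at most $3W$. The first claim follows from $w_i\le f+8V_i/b$ and $\sum_iV_i\le\Delta V$.

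Apply Lemma 2 with $\alpha=1$ and $\kappa=1-2\delta$. Apply Lemma 3 to each resource with rate $\delta$, $r=\rho$ and $h_t=0$. Adding utilities and payments and using (1), we get

$$\mathbb E[V]\ge(1-2\delta)(1-6\varepsilon)W-df/\delta\ge(1-O(\delta))W-Z/b.\tag{2}$$

The training options dense at $i$ put load at most $b/4$ on $i$. This is immediate if $w_i\ge4V_i/b$. Otherwise $w_i\ge P$, and the value bound in Lemma 4 shows that this load is at most $\sqrt b+1$.

**Transfer to $J_3$.** For the analysis, give the $t$-th request of $J_3$ its best response to the $t$-th training prices. Call this the *shadow allocation*, and let $V'$ be its value. Given the first $t-1$ requests of both $J_1$ and $J_3$, their $t$-th requests have the same distribution. Thus $\mathbb E[V']=\mathbb E[V]$, and Lemma 5 applies to any fixed $[0,1]$-valued function of the chosen options.

We apply it with rate $\delta$ and $K=3\delta b$ to the functions $a_i$ and $a_i\mathbb 1\{v>\theta a_i\}$. Here $i\in[d]$, and $\theta$ ranges over the $O(L)$ possible values of $w_i$. Let $\xi$ be the sum of the resulting positive parts. Since $e^{\delta K}=N^3$, we have $\mathbb E[\xi]=O(dLb/N^3)=O(1)$.

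Every shadow load is at most

$$(1+5\delta)(1+7\delta)b+3\delta b+\xi\le(1+16\delta)b+\xi.$$

Every dense shadow load is at most $(1+5\delta)b/4+3\delta b+\xi\le b/2+\xi$. Put $\zeta=16\delta+2\xi/b$ and $W'=\mathsf{OPT}^w(J_3,b)$. Dividing the shadow allocation by $1+\zeta$ shows that $V'\le(1+\zeta)W'$. As $W'\le3W$, we have $W'\ge V'-3\zeta W$. By (2),

$$\mathbb E[W']\ge(1-O(\delta))W-Z/b.$$

**Pass to the suffixes.** Condition on the first two blocks, including their order. Then $w$ and the set $J_3$ are fixed, and the order of $J_3$ is uniform. After halving the original constraints, the program defining $W'$ is a packing program with capacity $b/2$ and sparsity at most $2\Delta$. By Lemma 1, the conditional expectation of $\omega_t^w$ is at least $(1-2e_t)W'/m$. Summing over $t$ and using (1) completes the proof. ∎

*Proof of Proposition 2.* In Step 3, $g_i\ge P$ whenever the load of $i$ is at least

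$$b'+2\varepsilon b+5L/\eta=b-\sqrt b-3.$$

By Lemma 4, the stopping rule is never triggered. We bound the utilities and the payments separately.

**Lower bound the utilities.** For every option of the current request, the utility of the best response satisfies

$$U_t\ge(v-p\cdot a)^+\ge v-\sum_i\min\{p_ia_i,v\}.$$

Average this inequality over an optimal solution for $\omega_t^w$. The term for resource $i$ contributes at most $\rho p_i$. It also contributes at most $\rho p_i/2+\rho w_i$, by using the bound $p_ia_i$ on dense options and $v\le w_ia_i$ on the others.

If $y_i\ge2\varepsilon b$, then $p_i\ge w_ie^{2\lambda}/\Delta\ge4w_i$, so the contribution is at most $3\rho p_i/4$. If $y_i<2\varepsilon b$, then $g_i\le f$. In both cases, the contribution is at most $\rho(p_i-(g_i-f)/4)$. Therefore

$$\mathbb E_t[U_t]\ge\omega_t^w-\rho\|p\|+\frac\rho4(\|g\|-df).$$

Lemma 2 also gives $\mathbb E_t[U_t]\ge\omega_t-\rho\|p\|$. Combine these two bounds with weights $8\eta$ and $1-8\eta$. Since $U_t\ge0$, we may multiply the resulting lower bound by $\kappa=(1-2\varepsilon)b'/b$:

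$$\mathbb E_t[U_t]\ge\kappa\big[(1-8\eta)\omega_t+8\eta\omega_t^w\big]-(1-2\varepsilon)\rho'\big[\|s\|+(1-2\eta)\|g\|\big]-\rho df.\tag{3}$$

**Lower bound the payments.** Apply Lemma 3 to each $s_i$ and each $g_i$, with $r=\rho'$ and $h_t=0$. The total payment is at least

$$\rho'\sum_t\big[(1-2\varepsilon)\|s(t)\|+(1-2\eta)\|g(t)\|\big]-\frac{\|w\|}{\Delta\varepsilon}-\frac{df}\eta.\tag{4}$$

By Lemma 6, the two subtracted terms total $O(\varepsilon W+Z/b)$.

**Combine the bounds.** The sum in (4) covers the price terms in (3). By (1) and Lemma 6, the expected value is at least

$$\kappa\big(1-O(\varepsilon)-O(\eta\delta)\big)W-O(\varepsilon W+Z/b).$$

Finally, $\kappa=1-O(\varepsilon+\delta^{3/2})$ and $\eta\delta=\delta^{3/2}=(L/b)^{3/4}$. ∎

## 5 The Optimal Ratio for All Capacities

In this section, we remove the dependence on $d$ from the loss.

**Proposition 3.** *There is a warm-start algorithm that uses $O(d(b+\sqrt b\log d))$ words and has loss $O(\varepsilon)$.*

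### 5.1 The Algorithm

We now set

$$b'=(1-50\varepsilon)b,\qquad c=\lfloor(1-30\varepsilon)b\rfloor,\qquad K=4\varepsilon b,\qquad\gamma_t=e^{-\varepsilon b'(t-1)/m}.$$

Note that $e^{\varepsilon K}=e^{4\lambda}\ge50\Delta$. For $x>0$, let $\hat x$ denote $x$ rounded up to an integer power of $e^\varepsilon$. An option with $a_i>0$ has *density* $v/a_i$ at $i$.

**Algorithm 2.**

1. **Train on $J_1$.** Start with $q_i=f$ for all $i$, and let $q(t)$ be the vector before step $t$. *Rule $t$* maps a request to an option that maximizes
$$v-\hat\gamma_t\big(v+\hat q(t)\cdot a\big),$$
with fixed tie-breaking. Apply rule $t$ to the $t$-th request, obtaining $(v,a)$. For every $i$ with $a_i>0$, replace $q_i$ by $q_ie^{\varepsilon a_i}+\varepsilon v/\Delta$, rounded up to an integer power of $e^{\varepsilon/m}$.
2. **Replay.** Label the requests of $J_2$ by a uniformly random permutation of $[m]$, and do the same independently for $J_3$. A request with label $t$ *proposes* the option given by rule $t$. Each proposal gets an independent uniform tie-breaker in $[0,1]$. Its *key* at a resource that it uses is the pair (density, tie-breaker), ordered lexicographically.
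3. **Calibrate on $J_2$.** Independently *mark* each proposal at each resource $i$ with probability $a_i$. For every $i$, keep the $c$ largest marked keys.
4. **Serve $J_3$.** A proposal *passes at $i$* if fewer than $c$ marked keys at $i$ exceed its key. Accept it if it passes at every resource that it uses and fits within the remaining capacities.

The output is always feasible. Lemma 10 shows how to implement the algorithm in small memory.

### 5.2 The Analysis

Let $V$ be the total value chosen in training. A training option with $a_i>0$ is *stale at $i$* if the later training options put load at least $b'+K$ on $i$. Let $S_i$ be the total value of the options stale at $i$, and let $S=\sum_iS_i$. The training run remains nearly optimal even if it pays a large penalty for stale options.

**Lemma 7.** $\mathbb E[V-25S]\ge(1-O(\varepsilon))W-Z/b$.

*Proof.* Put $p(t)=\gamma_tq(t)$ and $r=(b'-1)/m$. Including the rounding, the update satisfies

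$$p_i(t+1)\le p_i(t)e^{\varepsilon(a_i-r)}+\varepsilon\cdot\frac{\gamma_tv}\Delta\mathbb 1\{a_i>0\}.$$

The amount subtracted from $v$ in rule $t$ is at least $\gamma_tv+p(t)\cdot a$. Sum Lemma 3 over the resources, using that $a$ has at most $\Delta$ non-zero entries. The total amount subtracted is then at least

$$(1-2\varepsilon)r\sum_t\|p(t)\|+\frac{\|p(m+1)\|}{2\varepsilon}-\frac{df}\varepsilon.$$

Next apply Lemma 2 with $\alpha=1-\hat\gamma_t$, prices $\hat\gamma_t\hat q(t)\le e^{2\varepsilon}p(t)$, and $\kappa=(1-2\varepsilon)e^{-2\varepsilon}r/\rho=1-O(\varepsilon)$. Adding the two bounds gives

$$\mathbb E\left[V-\frac{\|p(m+1)\|}{2\varepsilon}\right]\ge\kappa\sum_t(1-\hat\gamma_t)\mathbb E[\omega_t]-\frac Zb.$$

A geometric sum gives $\sum_t\hat\gamma_t=O(m/(\varepsilon b))=O(\varepsilon m)$. By (1), the right-hand side is at least $(1-O(\varepsilon))W-Z/b$.

An option stale at $i$ adds $\varepsilon v/\Delta$ to $q_i$, and later updates multiply this term by at least $e^{\varepsilon(b'+K)}$. Since $\gamma_{m+1}=e^{-\varepsilon b'}$, we have $p_i(m+1)\ge50\varepsilon S_i$. This proves the lemma. ∎

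Let $C_t$ and $D_t$ be the proposals with label $t$ in $J_2$ and $J_3$, respectively. List $J_1$ in arrival order, and then $J_2$ and $J_3$ in label order. This list is a uniformly random ordering of $J$, independent of the two label permutations. We use three consequences.

- **(a)** The proposals $C_t$ and $D_t$ have the same distribution as the $t$-th training option. This remains true given the first $t-1$ entries of each of the three parts of the list and their marks.
- **(b)** Given the training sequence and the unordered pairs $\{C_t,D_t\}$, including tie-breakers, independent fair coins decide which member of each pair belongs to $J_2$.
- **(c)** Given the list, the tie-breakers and the marks, the proposals $D_1,\dots,D_m$ arrive in uniformly random order.

By (a), the proposals in $J_3$ have expected total value $\mathbb E[V]$. A proposal can be lost by failing a test or by not fitting. The next two lemmas bound these losses.

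**Lemma 8.** *The proposals in $J_3$ that fail at some resource have expected total value at most $\varepsilon\,\mathbb E[V]+2\,\mathbb E[S]$.*

*Proof.* Fix a resource $i$. Let $M(\theta)$ be the number of proposals marked at $i$ with density above $\theta$. Let $X(\theta)$ be the training load on $i$ from options with density above $\theta$.

If $D_t$ fails at $i$, then at least $c-1$ marked proposals with labels other than $t$ have larger keys. By (b), we may exchange $C_t$ and $D_t$. So the expected value of $D_t$ on this event equals the expected value of $C_t$ on the corresponding event for $C_t$.

The mark of $C_t$ does not affect that event and has probability $a_i$. We may therefore replace the value of $C_t$ by its density times the indicator that it is marked. Summing over $t$ gives the total density of the marked proposals of rank $c$ or later, in decreasing order of key. Hence the expected value that fails at $i$ is at most

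$$\mathbb E\int_0^\infty\big(M(\theta)-(c-1)\big)^+\,d\theta.\tag{5}$$

Our parameters satisfy $(1+5\varepsilon)(b'+K+1)+K\le(1-36\varepsilon)b\le c-1$. The integrand in (5) is thus at most

$$\big(M(\theta)-(1+5\varepsilon)X(\theta)-K\big)^++2\big(X(\theta)-(b'+K+1)\big)^+.$$

By (a) and Lemma 5, the first term has expectation at most $(\varepsilon/\Delta)\mathbb E[X(\theta)]$. The integral of $X(\theta)$ is the value of the training options that use $i$, and these values sum to at most $\Delta V$ over all resources.

For the second term, the options that are not stale at $i$ put load at most $b'+K+1$ on $i$. So this term is at most twice the stale load with density above $\theta$, and it integrates to at most $2S_i$. Summing over $i$ proves the lemma. ∎

**Lemma 9.** *The proposals in $J_3$ that pass all their tests but do not fit have expected total value at most $\varepsilon\,\mathbb E[V]$.*

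*Proof.* Fix a label $t$. Condition on the training sequence, on $C_t$ and $D_t$, and on the other unordered pairs. Fix a resource $i$ used by $D_t$. It suffices to show that $D_t$ does not fit on $i$ with probability at most $\varepsilon/\Delta$. Let $Y$ be the load on $i$ of the other proposals in $J_3$ that pass at $i$.

**Control the passing load.** Fix $x\ge0$ and put $z=(1-15\varepsilon)b+x/2$. Sort the members of the other pairs that use $i$ by decreasing key. Let $T$ be the shortest prefix whose load on $i$ is at least $2z$, or the whole list if there is none. The load of $T$ is at most $2z+1$.

If $T$ contains $c$ marked proposals, nothing after $T$ passes. So $Y>b-2+x$ implies one of two events:

- the members of $T$ in $J_3$ have load more than $b-2+x$;
- $T$ has load at least $2z$ but contains fewer than $c$ marked proposals.

By (b), each event concerns a sum of independent $[0,1]$-valued variables, one per pair. The mean of each sum is half the load of $T$, which is at most $z+1/2\le b+x/2$. Each event requires a deviation of at least $12\varepsilon b+x/2$ from the mean. By (6) in Appendix A, with $\theta=\pm\varepsilon$,

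$$\Pr[Y>b-2+x]\le2\exp\big(-\varepsilon(12\varepsilon b+x/2)+\varepsilon^2(b+x/2)\big)\le2e^{-11\lambda-\varepsilon x/4}.$$

Integrating gives $\mathbb E[(Y-b+2)^+]\le8e^{-11\lambda}/\varepsilon$.

**Use the arrival order.** Now condition also on all proposals and marks, which fixes $Y$. If $D_t$ does not fit on $i$, then $y:=Y-b+1$ is positive, and the passing load that arrives after $D_t$ is less than $y$.

By (c), we can generate the order from independent uniform times in $[0,1]$. If $D_t$ arrives at time $1-\tau$, the later passing load has mean $\tau Y$. By (6), for $y>0$ the probability of not fitting is at most

$$\int_0^1\min\{1,e^{y-\tau Y/2}\}\,d\tau\le\frac{2(y+1)}Y\le\frac{4(Y-b+2)^+}b.$$

The expectation of the last expression is at most $32e^{-11\lambda}/(\varepsilon b)\le\varepsilon/\Delta$. ∎

**Lemma 10.** *Algorithm 2 can be implemented with $O(d(b+\sqrt b\log d))$ words, at an additional loss of $O(1/b)$.*

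*Proof.* **Store the rules.** Each $q_i$ is stored through its integer exponent, which takes $O(1)$ words. Training options satisfy $v\ge p(t)\cdot a$. Also, $p_i(t)\ge P$ whenever the training load of $i$ is at least $H=b+5L/\varepsilon$. Since $H\le N^2$, Lemma 4 shows that the non-outliers receive total training value at most $P$.

Each $q_i$ is non-decreasing. While $q_i<Pe^{\varepsilon b}$, the rounded value $\hat q_i$ takes at most $H+2$ values. Afterwards $q_i\ge p_i\ge P$, so $a_i\le v/P$, and an update raises $\ln q_i$ by at most $2\varepsilon v/P+\varepsilon/m$. All non-outliers together then raise $\ln q_i$ by at most $3\varepsilon$. So $\hat q_i$ changes $O(1)$ times in each stretch without an outlier, for $O(\sqrt b)$ further changes in total.

The value $\hat\gamma_t$ changes at most $b$ times. Recording every change together with its time specifies all $m$ rules in $O(dH)=O(d(b+\sqrt b\log d))$ words. If the record exceeds this bound, then $Z$ is invalid, and the algorithm stops and serves nobody.

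**Generate the labels.** The changes divide $[m]$ into $O(dH)$ intervals on which the rule is constant. Only the interval containing a label matters. We keep the number of unused labels in each interval, and draw the next interval with probability proportional to this number. This simulates a uniformly random permutation exactly.

**Store the keys.** We keep at most $c\le b$ keys per resource, and store a density as the pair $(v,a_i)$. When truncated to $O(\log m)$ bits, the tie-breakers remain distinct with probability at least $1-1/m$. A feasible output has value at most $3W$, so truncation costs at most $3W/m\le3W/b$ in expectation. ∎

*Proof of Proposition 3.* By Lemmas 8 and 9, the expected value of Algorithm 2 is at least

$$(1-2\varepsilon)\mathbb E[V]-2\,\mathbb E[S]\ge(1-2\varepsilon)\,\mathbb E[V-25S].$$

Now apply Lemmas 7 and 10. ∎

## 6 From Warm Start to Online Packing

### 6.1 Finding a Valid Scale

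We maintain a single number $Z$, initially $0$. When a request arrives, we compute its best response $(v,a)$ to the prices $(Z,\dots,Z)$ and add $v$ to $Z$. This is only a simulation, and nothing is allocated.

**Lemma 11.** *Let $b\ge1$, and let a set $I$ of $4m$ requests arrive in random order. Let $Z$ be computed from the first $m$ requests. Then $Z\le2\,\mathsf{OPT}(I,1)$. Except with probability $O(1/\sqrt b)$, the scale $Z$ is valid for the remaining $3m$ requests.*

*Proof.* We maintain a fractional solution with capacity $1$ and value at least $Z/2$. When the option $(v,a)$ is chosen, multiply the old solution by $1-\|a\|_\infty$ and add the option. The loads remain at most $1$. Since $v\ge Z\|a\|_\infty$, the new value is at least $(1-\|a\|_\infty)Z/2+v\ge(Z+v)/2$. This proves the first claim.

Let $\phi(z)=\sum_{j\in I}\min\{1,u_j(z)/z\}$, with the convention of Definition 2 at $z=0$. Let $\phi_1$ be the same sum over the first $m$ requests. Both functions are continuous and non-increasing, and they tend to $0$. Each of the first $m$ requests increased the running number by at least its utility at the final $Z$, so $\phi_1(Z)\le1$.

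If $\phi(0)\le\sqrt b$, every scale is valid. Otherwise, fix $z^*$ with $\phi(z^*)=\sqrt b$. An invalid $Z$ satisfies $Z<z^*$, which forces $\phi_1(z^*)\le1$. The mean of $\phi_1(z^*)$ is $\sqrt b/4$. By (6), this event has probability at most $e^{1-\sqrt b/8}=O(1/\sqrt b)$. ∎

### 6.2 Proof of Proposition 1

Let $b_r=(3/4)^rB/4$, and let $R$ be the first index with $b_R<1$. Pad the input with null requests so that $n\ge B$ and $4^R$ divides $n$. The null requests can be inserted at uniformly random positions with two counters, and $n$ grows by at most $\operatorname{poly}(B)$.

For $0\le r<R$, put $m_r=(3/4)^rn/4$. Phase $r$ copies the running number $Z$ at time $m_r$. It then runs the warm-start algorithm with capacity $b_r$ on the positions $(m_r,4m_r]$.

**Feasibility and memory.** Phase $r$ serves the positions $(3m_r,4m_r]$. These intervals are disjoint, and $\sum_rb_r\le B$, so the output is feasible. If the warm-start algorithm is a pricing algorithm, so is the combined algorithm. Since $(4/3)^5>4$, at most five phases are active at once. They share the one computation of $Z$, so the memory is $5M+O(1)$.

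**One phase.** Drop the index $r$. Condition on the set $I$ of the first $4m$ requests, and let $Q=\mathsf{OPT}(I,4b)$. We always have $W\le Q/3$ and $Z\le2Q$. Lemma 1 gives $\mathbb E[W\mid I]\ge(1-3\ell(b))Q/4$. By Lemma 11, the conditional expected value of the phase is at least

$$\mathbb E[W\mid I]-\big(\ell(b)+O(1/\sqrt b)\big)\frac Q3-O(Q/b)\ge(1-O(\ell(b)))\frac Q4.$$

Applying Lemma 1 to $I$ as a subset of the whole input gives $\mathbb E[Q]/4\ge(1-3\ell(b))(b/B)\mathsf{OPT}$. Values are non-negative, so the phase earns at least $(1-O(\ell(b)))(b/B)\mathsf{OPT}$ in expectation.

**Sum over the phases.** We have $\sum_{r<R}b_r=B-4b_R>B-4$. By the monotonicity assumption,

$$\sum_{r<R}b_r\ell(b_r)\le B^{3/4}\ell(B)\sum_{r<R}b_r^{1/4}=O(B\ell(B)).$$

As $1/B\le\ell(B)$, the competitive ratio is $1-O(\ell(B))$. ∎

*Proof of Theorems 2 and 3.* The loss bounds in Propositions 2 and 3 satisfy the hypotheses of Proposition 1. Theorem 3 follows directly. For Theorem 2, we also use $(\ln(dB)/B)^{3/4}=O((\ln d/B)^{3/4}+B^{-1/2})$. ∎

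## 7 A Memory Lower Bound

An algorithm that is always feasible must be able to certify an upper bound on every load from its state. We show that with few states these bounds grow too quickly.

*Proof of Theorem 4.* A request of *type $i$* has one non-null option, which has value $1$ and uses one unit of resource $i$. The hard instance has $B$ requests of each type, so $\mathsf{OPT}=dB$.

Suppose that the algorithm uses $S$ bits, and give it the current time for free. Fix its coins so that it accepts at least $(1-\varepsilon)dB$ requests of the hard instance in expectation over the order. The resulting deterministic algorithm is feasible on every sequence of types.

For a state $s$ reachable at time $t$, let $F_t(s)_i$ be the largest load on $i$ over all type sequences that lead to $s$. Then $F_0=0$ and $F_t(s)_i\le B$.

Consider a window $(t,t']$ in which the state moves from $s$ to $s'$. Let the vectors $X$ and $A$ count the arriving and the accepted requests of each type, and let $D=F_{t'}(s')-F_t(s)$. Clearly $A\le X$. We also have $A\le D$, because the window can be appended to any sequence that leads to $s$.

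Over any partition of the stream into windows, the vectors $X$ sum to $(B,\dots,B)$, and the vectors $D$ sum to at most $(B,\dots,B)$. Therefore

$$\sum_{\text{windows}}\mathbb E\|X-D\|\le\sum_{\text{windows}}\mathbb E\big[\|X-A\|+\|D-A\|\big]\le2\varepsilon dB.$$

Let $\tau=\lfloor1/(4\varepsilon)\rfloor\le B/4$. Use windows of length $\tau d$, with a shorter final window if needed. There are at least $B/(2\tau)$ full windows, so one of them has $\mathbb E\|X-D\|\le d$. In this window, $\|X-D\|\le2d$ with probability at least $1/2$.

The vector $D$ takes at most $2^{2S}$ values, and there are $2^{O(d)}$ integer vectors of norm at most $2d$. So $X$ lies in a fixed set of size $2^{2S+O(d)}$ with probability at least $1/2$.

On the other hand, $X$ is distributed as $d$ independent $\mathsf{Binomial}(B,\tau/B)$ variables conditioned on their sum being $\tau d$. Each of these variables takes any given value with probability $O(1/\sqrt\tau)$. Their sum equals its mean $\tau d$ with probability $\Omega(1/\sqrt{\tau d})$. Hence $X$ takes any given value with probability at most $2^{O(d)}\tau^{-(d-1)/2}$. It follows that

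$$2S\ge\frac{d-1}2\log_2\tau-O(d).$$

For $d\ge2$ and sufficiently small $\varepsilon_0$, this gives $S=\Omega(d\log(1/\varepsilon))$. ∎

## A Technical Lemmas

Let $Y$ be a sum of independent $[0,1]$-valued variables with $\mathbb E[Y]=\mu$. Then $\mathbb E[e^{\theta Y}]\le\exp(\mu(e^\theta-1))$ for every real $\theta$. Consequently,

$$\mathbb E[e^{\theta(Y-\mu)}]\le e^{\theta^2\mu}\quad\text{for }|\theta|\le1,\qquad\text{and}\qquad\Pr[Y\le y]\le e^{y-\mu/2}.\tag{6}$$

These bounds also hold when $Y$ is the sum of a sample drawn without replacement from a population in $[0,1]$. Indeed, the expectation of any continuous convex function of such a sum is at most its expectation under sampling with replacement [Hoe63, Theorem 4].

*Proof of Lemma 1.* Put $\beta'=\sigma\beta$ and $\theta=\sqrt{\lambda/\beta'}$. The claim is trivial unless $\theta<1/3$. Restrict an optimal solution for $I$ to $S$, and let $A_i$ be the resulting load on $i$. Multiply the weight of each option $(v,a)$ by

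$$\frac{\beta'}{\max\{\beta',\max_{i:a_i>0}A_i\}}\ge1-\frac{\max_{i:a_i>0}(A_i-\beta')^+}{\beta'},$$

where an empty maximum is $0$. The result is feasible for capacity $\beta'$.

Fix an option of a request $j$, and condition on $j\in S$. Then $A_i\le1+Y_i$, where $Y_i$ is the load from the other sampled requests. It is the sum of a sample without replacement and has mean at most $\beta'$. By (6), $\mathbb E[e^{\theta(Y_i-\beta')}]\le e^\lambda$. Jensen's inequality gives

$$\mathbb E\Big[\max_{i:a_i>0}(Y_i-\beta')^+\Big]\le\frac{\ln(1+\Delta e^\lambda)}\theta\le2\sqrt{\lambda\beta'}.$$

The expected multiplier is thus at least $1-(1+2\sqrt{\lambda\beta'})/\beta'\ge1-3\theta$. Since $\Pr[j\in S]=\sigma$, summing over the options proves the lemma. ∎

*Proof of Lemma 5.* Let $G(x)=e^{\eta x^+}-1-\eta x^+$. This function is non-negative and convex, and $G'(x)=\eta(e^{\eta x^+}-1)$. For $x'\le x+1$ with $x'\ne0$,

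$$G''(x')\le e^\eta\eta^2e^{\eta x^+}\le2\big(\eta^2+\eta G'(x)\big).$$

Let $\xi_t=A'_t-(1+5\eta)A_t\le1$, and let $\mu_t$ be the common conditional mean of $A_t$ and $A'_t$. Given the past, $\xi_t$ has mean $-5\eta\mu_t$. Its second moment is at most $5\mu_t$, because $\xi_t^2\le A'_t+4A_t$. For $x=\sum_{t'<t}\xi_{t'}$, Taylor's theorem gives

$$\mathbb E[G(x+\xi_t)-G(x)\mid\text{past}]\le-5\eta\mu_tG'(x)+5\mu_t\big(\eta^2+\eta G'(x)\big)=5\eta^2\mu_t.$$

Summing over $t$ yields $\mathbb E[G(X'-(1+5\eta)X)]\le5\eta^2\,\mathbb E[X]$. Finally, convexity and non-negativity give

$$G(x)\ge G'(K)(x-K)^+=\eta(e^{\eta K}-1)(x-K)^+,$$

which proves the lemma. ∎
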